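# The price of reconciling Bayes and empirical Bayes interval estimation with one prior in models with several variance components

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching priors bring hierarchical Bayes and empirical Bayes (EB) intervals into second-order agreement in the Fay–Herriot model, which has one unknown variance. We show that a second unknown variance limits what a single prior can achieve.

Consider the nested error regression model with $m$ areas of bounded size, a regular design and a flat prior on the regression coefficients. Take any prior on the two variance components with a proper posterior; it may be improper, singular or dependent on $m$. Suppose that its equal-tailed credible intervals have at least nominal EB coverage, at all parameter values, for a within-area difference and for the mean of a sufficiently large non-sampled area. Then, for every sampled area, the expected length of the interval exceeds the oracle length by a fraction at least $cm^{-1/2}$, somewhere in a fixed compact set on which both variances are positive. For large $m$, an explicit prior attains this rate, whereas EB intervals give the same coverage guarantee with excess $O(m^{-1})$.

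The cause is the nonnegativity of a variance, whose effect cannot be confined to a neighborhood of the boundary. We also prove a form of the obstruction for smooth two-level models, normal or not, with a compact parameter space. It requires a sign condition on two targets and a weak support condition on the prior.

*Keywords:* Boundary parameter, Credible interval, Linear mixed model, Matching prior, Small area estimation.

## 1 Introduction

Multi-level models are used in small area estimation to predict many quantities from one data set. The hierarchical Bayes (HB) approach obtains all the required intervals from one posterior. The EB approach builds each interval separately and, following Morris (1983), asks for at least nominal coverage at every value of the hyperparameters. This article studies the cost of asking for both.

Our main example is the nested error regression model of Battese, Harter and Fuller (1988). For unit $j$ of area $i=0,1,\dots,m$,

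$$
\begin{aligned}
&\text{Level 1:}\quad y_{ij}\mid v_i\overset{\text{ind}}\sim N(x_{ij}'\beta+v_i,\ D),\\
&\text{Level 2:}\quad v_i\overset{\text{iid}}\sim N(0,A),
\end{aligned}\tag{1.1}
$$

where $\beta\in\mathbb R^p$, $D>0$ and $A\ge0$ are unknown. The HB analysis adds

$$
\text{Level 3:}\quad (\beta,D,A)\sim d\beta\;\pi(dD,dA).\tag{1.2}
$$

Area $i$ has $n_i$ sampled and $M_i$ non-sampled units, and $n_0=0$. Let $\theta_i$ be the mean of its non-sampled units. Given the sample, predicting $\theta_i$ is equivalent to predicting the population mean of the area. Let $\Delta$ be the difference between two specified non-sampled units of one area.

The *EB coverage* of an interval is its coverage under Levels 1 and 2 at fixed hyperparameters. The *oracle interval* is the usual interval around the best linear unbiased predictor (BLUP) when $D$ and $A$ are known.

For the model of Fay and Herriot (1979), in which the Level 1 variances are known, Sen, Hirose and Lahiri (2025) found area-specific priors that reconcile the two approaches up to $o(m^{-1})$. They observe that changing the prior with the target departs from ordinary Bayesian inference. They also propose models with several variance components, in particular (1.1), for further study.

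We show that in (1.1) ordinary Bayesian inference with guaranteed coverage cannot be second-order efficient, whatever the prior $\pi$. Its excess length is of order $m^{-1/2}$, while that of EB intervals is $O(m^{-1})$.

## 2 Existing literature

### 2.1 Interval estimation of random effects

EB intervals with coverage error $O(m^{-3/2})$ at fixed interior parameter values were constructed by Chatterjee, Lahiri and Li (2008) and by Yoshimori and Lahiri (2014).

The boundary $A=0$ is a known source of difficulty. Box and Tiao (1973) describe how the constraint makes a posterior pool the between-area and within-area mean squares. Bochkina and Green (2014) derive posterior limits at boundary points, and Marchand and Strawderman (2006) bound the coverage of intervals based on truncated priors. Frequentist procedures can avoid the effect of a nuisance parameter near a boundary by estimating it without the constraint; see Ketz (2018) and Shedden and Ekvall (2026). These works study specified procedures or classes of priors, and the effects they describe occur near the boundary.

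### 2.2 Matching priors

Datta, Ghosh and Mukerjee (2000) obtained a quantile matching prior for a random effect in the balanced two-level normal model. Datta, Rao and Smith (2005) matched posterior variance with mean squared error. Chang, Kim and Mukerjee (2003) treated the prediction of random effects in analysis of variance models. Sakai, Matsuda and Kubokawa (2025), following Hartigan (1965), constructed priors with second-order unbiased posterior means and applied them to (1.1).

These results are expansions for smooth priors at interior points. So are the non-existence results for predictive matching in Datta, Mukerjee, Ghosh and Sweeting (2000) and Sweeting (2008), which concern terms of order $m^{-1}$.

In the other direction, Müller and Norets (2016) and Duanmu, Roy and Smith (2020) show that suitable priors can give exact coverage guarantees for certain families of credible regions on finite or compact parameter spaces. Such priors depend on the sample size and need not be smooth. A lower bound should therefore assume neither property away.

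### 2.3 Our contribution

The article has three parts.

1. In a smooth model with compact parameter space, we expand the coverage of a credible interval under an arbitrary prior (Theorem 1). The leading error is a directional derivative of one function, which is the same for all targets.
2. Suppose that two targets respond in opposite ways to a boundary constraint, and that the prior gives open sets more than exponentially small mass. Then valid coverage for both targets forces a bias of order $m^{-1/2}$ at interior points (Theorem 2). Corollary 1 verifies the sign condition for variance component models with independent areas of bounded size.
3. For (1.1)–(1.2), with bounded area sizes and a regular design, we remove all conditions on $\pi$ other than posterior propriety and find the exact order of the cost in length (Theorems 3 and 4).

To our knowledge, a lower bound of this kind over all priors, with the loss located away from the boundary, is new.

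The mechanism is informally as follows. Near $A=0$ a posterior overestimates $A$, and so underestimates $D$. To protect the interval for $\Delta$, one would like to inflate the variances near the boundary only. But the bias of a posterior is a gradient, so its potential must then climb along the boundary. The two coverage requirements make this potential monotone in two directions, and monotonicity carries the climb into the interior.

## 3 Notations and regularity conditions

Fix $\alpha\in(0,1)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\alpha/2)$. The equal-tailed $1-\alpha$ credible interval for a target $T$ is $I_T$, and its length is $|I_T|$. The true hyperparameter is $\psi$, and $\tilde\psi$ is the variable of integration in the posterior. Positive constants $c,C$ may change from line to line. They never depend on $m$ or on the prior.

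### 3.1 General two-level model

After the random effects are integrated out, the area data $y_1,\dots,y_m$ are independent with densities $f_i(\cdot;\psi)$. The parameter $\psi=(\xi,\tau)$ ranges over a fixed compact rectangle $\Psi$ with nonempty interior. Here $\xi$ is a vector and $\tau\in[0,\bar\tau]$. We use the following notation:

- $l_i=\log f_i$, $s_i=\nabla l_i$, $p_\psi=\prod_if_i(y_i;\psi)$ and $p^\pi=\int p_{\tilde\psi}\,\pi(d\tilde\psi)$;
- $K(\psi,\tilde\psi)=m^{-1}E_\psi\log(p_\psi/p_{\tilde\psi})$ and $J(\psi)=m^{-1}\sum_iE_\psi s_is_i'$;
- $b(\psi)=E_\psi E^\pi(\tilde\psi\mid y)-\psi$, the bias of the posterior mean;
- $\mathbf n$, the unit vector of the coordinate $\tau$.

The conditions are as follows.

**R1.** The support of $f_i$ is free of $\psi$, and $l_i$ is twice continuously differentiable. There are $H_i(y_i)\ge1$ bounding $|\nabla l_i|$ and $|\nabla^2l_i|$ on $\Psi$, with $\sup_{m,i,\psi}E_\psi H_i^q<\infty$ for every $q$.

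**R2.** $K(\psi,\tilde\psi)\ge c|\tilde\psi-\psi|^2$ on $\Psi\times\Psi$.

**R3.** The priors $\pi=\pi_m$ are probability measures on $\Psi$, and $m^{-1}\log\pi_m(O)\to0$ for every nonempty open $O\subset\Psi$.

Condition R1 permits differentiation under the expectations used below. Together with R2, it shows that $K\le C|\tilde\psi-\psi|^2$, and that $J$ and $J^{-1}$ are bounded and Lipschitz, uniformly in $m$.

Let $F_\psi(\cdot\mid y)$ be the conditional distribution function of a target $T$, and put

$$G(v,\tilde\psi)=F_{\tilde\psi}\{F_\psi^{-1}(v\mid y)\mid y\}-v .$$

We call $T$ *regular* on a set if the following holds for $\psi$ in that set and $|\tilde\psi-\psi|\le c$. The function $F_{\tilde\psi}$ is continuous and strictly increasing, and with $r=|\tilde\psi-\psi|+m^{-1/2}$,

$$
\begin{gathered}
|G|+|\partial_vG|\le\Xi r\qquad(\alpha/4\le v\le1-\alpha/4),\\
|G(\alpha/2,\tilde\psi)-G(1-\alpha/2,\tilde\psi)-g'(\tilde\psi-\psi)|\le\Xi r^2 .
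\end{gathered}\tag{3.1}
$$

Here $\Xi=\Xi(y,\psi)\ge1$ has uniformly bounded moments of every order. The vector $g=g(y_i,\psi)$ depends on the data of at most one area and satisfies $|g|\le\Xi$. Its mean $\gamma_T(\psi)=E_\psi g$ is required to be uniformly Lipschitz.

For conditionally normal targets with variance $\sigma_T^2$, Lemma 3 below gives $\gamma_T=z\phi(z)\nabla\log\sigma_T^2$.

Write $\kappa_T=J^{-1}\gamma_T=(\kappa_T^\xi,\kappa_T^\tau)$. For fixed $\xi_0$, $a>0$, $L>0$ and $0<\tau_1<\tau_2$, define a truncated cone and its upper part:

$$
\mathcal C=\{0\le\tau\le\tau_2,\ |\xi-\xi_0|\le a+L\tau\},\qquad \mathcal K=\mathcal C\cap\{\tau\ge\tau_1\}.
$$

**R4.** $\mathcal C\subset\Psi$, and there are targets $T_+$ and $T_-$, regular on $\mathcal C$, such that on $\mathcal C$

$$\kappa^\tau_{T_+}\ge c,\qquad \kappa^\tau_{T_-}\le-c,\qquad |\kappa^\xi_{T_\pm}|\le L|\kappa^\tau_{T_\pm}| .$$

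The signs say that overestimating $\tau$ goes with a wider interval for $T_+$ and a narrower one for $T_-$. If the targets are regular near a point in the relative interior of the face $\tau=0$, and the sign conditions hold at that point, then R4 holds for a small cone.

### 3.2 Nested error regression model

Let $X$ be the design matrix of the sample.

**R5.** The numbers $p$, $\bar n$ and $M_0\ge\bar n$ are fixed. For $i\ge1$ we have $1\le n_i\le\bar n$ and $1\le M_i\le M_0$. At least $cm$ areas have $n_i\ge2$.

**R6.** The covariates of all units are uniformly bounded, and $X'X\succeq cmI$. The covariates form two blocks, either of which may be empty. The within-area matrix of sums of squares and products of the first block is $\succeq cmI$. The second block is constant within each area.

Let $\hat T(\psi)$ be the BLUP of $T$ and $\delta_T^2(\psi)$ its mean squared error. The oracle interval is $\hat T(\psi)\pm z\delta_T(\psi)$. When $\beta$ is also known, the prediction variances are

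$$
\sigma_\Delta^2=2D,\qquad \sigma_{\theta_i}^2=AB_i+\frac D{M_i},\qquad\text{where } B_i=\frac{D}{D+n_iA}.\tag{3.2}
$$

There are $N=\sum_in_i-p\asymp m$ independent orthonormal error contrasts

$$w_j\sim N(0,\lambda_j),\qquad\lambda_j=D+k_jA,\qquad0\le k_1\le\dots\le k_N\le\bar n.$$

By eigenvalue interlacing, for large $m$ at least $cN$ of the $k_j$ are zero, at least $cN$ lie in $[1,\bar n]$, and at most $p$ lie in $(0,1)$.

## 4 Asymptotic expansion of coverage under an arbitrary prior

A Laplace expansion is not available for an arbitrary prior. We first define a radius of concentration that needs no smoothness.

Partition $\Psi$ into polynomially many cells of diameter at most $1/m$. Choose a point $\psi_k$ in cell $k$, and put $\Lambda_k=m^{-1}\log\pi(\text{cell }k)$. Define

$$
u(\psi)=m^{-1}E_\psi\log\frac{p^\pi}{p_\psi},\qquad U(\psi)=\max_k\{\Lambda_k-K(\psi,\psi_k)\}.
$$

Call cell $k$ *active* at $\psi$ if $\Lambda_k\ge U(\psi)+\frac12K(\psi,\psi_k)$. A maximizing cell is always active. Set

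$$\varrho(\psi)=m^{-1/3}\vee\max\{|\psi_k-\psi|:\ k\text{ is active at }\psi\}.$$

**Theorem 1.** Suppose that R1 and R2 hold. Uniformly over probability measures $\pi$ on $\Psi$ and over $\psi$,

$$\nabla u(\psi)=J(\psi)b(\psi)+O\{\varrho(\psi)^2\}.\tag{4.1}$$

On any set where $T$ is regular,

$$P_\psi(T\in I_T)=1-\alpha+\gamma_T(\psi)'b(\psi)+O\{\varrho(\psi)^2\}.\tag{4.2}$$

All proofs are given in the appendices.

**Remark 4.1. [One potential for all targets]** By (4.1) and (4.2), the coverage error is $\kappa_T'\nabla u+O(\varrho^2)$. The quantity $-mu$ is the redundancy studied by Clarke and Barron (1990). For a fixed smooth prior, it is classical that the prior enters the bias through $m^{-1}J^{-1}\nabla\log\pi$ (Hartigan, 1965). Equation (4.1) is a counterpart that holds for every prior and up to the boundary.

## 5 Non-existence of the desired prior

### 5.1 The general obstruction

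**Theorem 2.** Suppose that R1–R4 hold, and let

$$\eta_m=\sup_{\psi\in\mathcal C}\ \max_{T\in\{T_+,T_-\}}\ [1-\alpha-P_\psi(T\in I_T)]_+ .$$

There is $c>0$, the same for all sequences of priors, such that the following hold for all sufficiently large $m$.

(i) $\eta_m+\sup_{\mathcal K}|b|\ge cm^{-1/2}$.

(ii) If $\log\pi_m\{|\tilde\psi-\psi|\le m^{-1/2}\}=o(m^{1/2})$ uniformly in $\psi\in\mathcal K$, then $\eta_m\ge cm^{-1/2}$.

**Remark 5.1. [No local repair]** Part (ii) covers every fixed prior on $\Psi$ with a density bounded away from zero. It continues to apply when such a prior is altered, in any way depending on $m$, in a shrinking neighborhood of $\tau=0$. By part (i), a prior satisfying R3 can restore coverage only by biasing the posterior mean by the order of its standard error somewhere in $\mathcal K$. This set lies at a fixed distance from the face $\tau=0$.

### 5.2 Linear mixed models

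Consider independent areas with

$$y_i=X_i\beta+\sum_{j=1}^kZ_{ij}v_{ij}+e_i,\qquad v_{ij}\sim N(0,\sigma_j^2I),\quad e_i\sim N(0,\sigma_0^2I),$$

where $k\ge1$ and all effects are independent. Put $G_{i0}=I$ and $G_{ij}=Z_{ij}Z_{ij}'$. Assume that the matrices have bounded dimensions and entries. Assume also that $m^{-1}\sum_iX_i'X_i$ and the matrix with entries $m^{-1}\sum_i\mathrm{tr}(G_{ij}G_{ij'})$ have eigenvalues bounded away from zero.

Take $\tau=\sigma_k^2$, let $\xi$ collect the other parameters, and let $\sigma_0^2$ be positive on $\Psi$. Let $T_0$ be a new error, and for $1\le j<k$ let $T_j$ be a new effect of type $j$. Let $T_k$ be a new effect of type $k$ plus the mean of $M$ new errors.

**Corollary 1.** Conditions R1 and R2 hold in this model. If $M$ is a sufficiently large constant, then at each point in the relative interior of the face $\sigma_k^2=0$ there is a cone on which R4 holds, with $T_+=T_k$ and $T_-$ one of $T_0,\dots,T_{k-1}$. Hence Theorem 2 applies to every sequence of priors satisfying R3.

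**Remark 5.2. [Comparison with the Fay–Herriot model]** In that model $A$ is orthogonal to $\beta$, and prediction variances of linear targets are nondecreasing in $A$. None of these targets can serve as $T_-$. The obstruction needs a second unknown variance.

## 6 The nested error regression model

### 6.1 A lower bound for all priors

Fix $D_0>0$, $\ell>0$ and $0<\rho_1<\rho_2$, and let

$$\mathcal R=\{(D,A):\ |\log(D/D_0)|\le\ell,\ \ \rho_1\le A/D\le\rho_2\}.$$

Define the undercoverage of $\pi$ and its excess length for area $i$ by

$$
\mathrm{UC}(\pi)=\sup_{D>0,\,A\ge0}\ \max_{T\in\{\Delta,\theta_0\}}[1-\alpha-P_\psi(T\in I_T)]_+,
$$

$$
\mathrm{EL}_i(\pi)=\sup_{\psi\in\mathcal R}\left[\frac{E_\psi|I_{\theta_i}|}{2z\delta_{\theta_i}(\psi)}-1\right]_+ .
$$

Neither depends on $\beta$.

**Theorem 3.** Suppose that R5 and R6 hold, and let $0<\rho_1<\rho_2$ be arbitrary. There is $\ell_0$ such that, for each $\ell>\ell_0$, there are $c>0$ and $m_0$ with the following property. For every $m\ge m_0$, every prior $\pi$ in (1.2) with an almost surely proper posterior, and every $i=1,\dots,m$,

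$$\mathrm{UC}(\pi)+\mathrm{EL}_i(\pi)\ \ge\ c\,m^{-1/2}.$$

**Remark 6.1. [Scope]** Coverage is continuous in $\psi$, so $\mathrm{UC}$ is unchanged if the value $A=0$ is excluded. The ratio $\rho_1$ may be arbitrarily large.

The target $\Delta$ may be replaced by the coefficient of a covariate that sums to zero in each sampled area and is orthogonal to the other covariates. An example is the treatment effect in a multi-site trial with balanced allocation. After rescaling, such a coefficient has every property of $\Delta$ that the proof uses.

### 6.2 Attainable rates

Let $\hat D$ be the average of $w_j^2$ over $\{j:k_j=0\}$, and let $\check A$ be the average of $(w_j^2-\hat D)/k_j$ over $\{j:k_j\ge1\}$. Put $\hat A=\max\{\check A,-\hat D/(4M_0)\}$. The variances (3.2) are positive at $(\hat D,\hat A)$ even when $\hat A<0$.

**Theorem 4.** Suppose that R5 and R6 hold. There is a constant $K_0$ such that the following hold for all sufficiently large $m$ and every $T\in\{\Delta,\theta_0,\dots,\theta_m\}$.

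(i) The EB interval

$$\hat T(\hat D,\hat A_+)\pm z\,\sigma_T(\hat D,\hat A)\,(1+K_0/m)$$

has coverage at least $1-\alpha$ and expected length at most $2z\delta_T(1+C/m)$, for all $D>0$ and $A\ge0$.

(ii) Let $h=K_0m^{-1/2}$. The prior density

$$\pi(D,A)\propto\frac{\prod_{j=1}^N(D+k_jA)^{h/2}}{D(D+A)}$$

gives a proper posterior. Its interval $I_T$ has coverage at least $1-\alpha$ for all $D>0$ and $A\ge0$. On any set where $A/D$ is bounded, $E_\psi|I_T|\le2z\delta_T(1+Cm^{-1/2})$.

Thus, for $\mathcal R$ as in Theorem 3, the infimum of $\mathrm{EL}_i(\pi)$ over priors with guaranteed coverage has exact order $m^{-1/2}$. Part (i) relies on the familiar device of allowing a slightly negative variance estimate, which no prior in (1.2) can imitate.

## 7 Discussion

In the nested error model, an analyst cannot have all three of a single posterior, guaranteed EB coverage and second-order efficiency. The conflict appears at order $m^{-1/2}$, ahead of the terms that matching equations remove. It persists when efficiency is requested only far from the boundary.

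The results have limits. They concern equal-tailed intervals. Theorem 3 keeps the normal Level 2 and the flat prior on $\beta$. The loss is a maximum over a compact set and is not asserted at each point. We determine its order but not its constant. Finally, the proof uses one prior for two targets, so it does not exclude target-specific priors such as those of Sen, Hirose and Lahiri (2025). It gives a further reason to consider them.

## A Appendix

We prove the theorems in A.1, and Proposition 1 and Corollary 1 in A.2. The lemmas are proved in Appendix B. An event is called *overwhelming* if its complement has probability $O(m^{-q})$ for every $q$, uniformly in $\psi$.

### A.1 Proof of theorems

**Lemma 1. [Concentration]** Suppose that R1 and R2 hold and $m$ is large. Let $\mathcal B=\{\tilde\psi\in\Psi:|\tilde\psi-\psi|\le2\varrho(\psi)\}$.

(i) If $\varrho(\psi)>m^{-1/3}$, there is $\psi^+\in\Psi$ with $|\psi^+-\psi|=\varrho(\psi)$ and $U(\psi^+)-U(\psi)\ge c\varrho(\psi)^2$.

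(ii) We have $\pi(\mathcal B)\ge e^{-Cm}$. On an overwhelming event $\mathcal E$, we have $\sum_iH_i\le Cm$ and $P^\pi(\mathcal B^c\mid y)\le e^{-cm^{1/3}}$.

(iii) $|u(\psi)-U(\psi)|\le Cm^{-1/15}\varrho(\psi)^2$.

(iv) Under R3, $\sup_\Psi\varrho\to0$.

**Proof of Theorem 1.** Fix $\psi$ and write $\varrho=\varrho(\psi)$. Let $\langle\cdot\rangle$ denote expectation under the posterior conditioned on $\mathcal B$. Let $\langle\cdot\rangle_i$ denote the same expectation with the factor $f_i$ omitted. Put $h=\langle\tilde\psi-\psi\rangle$ and $h_i=\langle\tilde\psi-\psi\rangle_i$, so that $h_i$ is independent of $y_i$.

Restore the omitted factor as $f_i^t$, $0\le t\le1$. The derivative of the mean in $t$ is a covariance of $\tilde\psi$ and $l_i(\tilde\psi)$, and so is at most $CH_i\varrho^2$. With Lemma 1(ii), this gives

$$|h-h_i|\le CH_i\varrho^2,\qquad E_\psi h_i=b+O(\varrho^2).\tag{A.1}$$

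*The gradient.* Differentiation gives

$$\nabla u=m^{-1}\sum_iE_\psi\{s_i\log(p^\pi/p_\psi)\}.$$

Replace $p^\pi$ by $\int_{\mathcal B}p_{\tilde\psi}\,d\pi$. The logarithm changes by $O(e^{-cm^{1/3}})$ on $\mathcal E$, and always by at most $C\sum_jH_j$. Each expectation therefore changes by $O(m^{-1})$.

The new logarithm is a term free of $y_i$ plus

$$\log\big\langle e^{\,l_i(\tilde\psi)-l_i(\psi)}\big\rangle_i=s_i'h_i+O(H_i^2\varrho^2),$$

by Hoeffding's lemma and Taylor's formula. Since $E_\psi s_i=0$, independence and (A.1) yield (4.1).

*The coverage.* We may assume that $2\varrho$ is smaller than the radius in the definition of regularity, since (4.2) is otherwise trivial. Put $a_1=\alpha/2$ and $a_2=1-\alpha/2$. Let $v_1,v_2$ be the values of $F_\psi(\cdot\mid y)$ at the two credible limits. The coverage is $E_\psi(v_2-v_1)$, and on $\mathcal E$

$$v_j+\langle G(v_j,\tilde\psi)\rangle=a_j+O(m^{-1}).$$

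The left side is increasing in $v_j$. Suppose that $\Xi\varrho$ is below a small constant. Then (3.1) places $v_j$ in $[\alpha/4,1-\alpha/4]$, within $C\Xi\varrho$ of $a_j$. Using (3.1) again,

$$v_2-v_1=1-\alpha+g'h+O(\Xi^2\varrho^2).$$

The same formula holds trivially when $\Xi\varrho$ exceeds that constant. Finally, (A.1) and independence give $E_\psi g'h=\gamma_T'b+O(\varrho^2)$. ∎

The next proposition is the main step. It is proved in A.2.

**Proposition 1.** Suppose that R1–R4 hold, and that on $\mathcal C$

$$\gamma_{T_\pm}'b\ge-\eta-C_1\varrho^2,\tag{A.2}$$

where $\eta=\eta(m)\ge0$ and $C_1$ is fixed. There is $c>0$, free of the priors, such that for all sufficiently large $m$:

(a) $\eta+(\sup_{\mathcal K}U-\inf_{\mathcal K}U)\ge cm^{-1/2}$;

(b) if $|b|\le\bar b+C_1\varrho^2$ on $\mathcal K$ for a number $\bar b=\bar b(m)\ge0$, then $\eta+\bar b\ge cm^{-1/2}$.

**Proof of Theorem 2.** By (4.2), condition (A.2) holds with $\eta=\eta_m$. Part (i) follows from Proposition 1(b).

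For (ii), let $\psi\in\mathcal K$. One of the polynomially many cells meeting the ball of radius $m^{-1/2}$ about $\psi$ has $\Lambda_k\ge-o(m^{-1/2})$. For that cell, $K(\psi,\psi_k)\le C/m$. Hence $-o(m^{-1/2})\le U\le0$ on $\mathcal K$, and Proposition 1(a) applies. ∎

The following lemma will be used in the proof of Proposition 1. It is an iteration of a standard type.

**Lemma 2. [Iteration]** Let $R\ge0$ be nonincreasing on $[0,t_1]$. Let $\epsilon,\omega_0,r_0>0$ satisfy $R(0)\le r_0^2$ and $2\omega_0r_0\le t_1$. Suppose that, whenever $r\le r_0$ and $t+\omega_0r\le t_1$,

$$R(t)\le r^2\quad\Longrightarrow\quad R(t+\omega_0r)\le\epsilon+r^2/8 .$$

Then $R(t_1)\le8\epsilon$.

**Lemma 3. [Normal targets]** Let $T$ have conditional law $N\{\mu(\psi),\delta^2(\psi)\}$, where $\delta^2=\sigma^2\{1+O(m^{-1})\}$. Suppose that $\log\sigma^2$ is nonrandom with bounded first and second derivatives. Suppose also that, locally, $|\mu(\tilde\psi)-\mu(\psi)|\le\sigma(\psi)\,\Xi\,|\tilde\psi-\psi|$, where $\Xi$ has bounded moments. Then $T$ is regular, with $\gamma_T=z\phi(z)\nabla\log\sigma^2$.

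We now turn to the nested error model. Under (1.2), the posterior of $\psi$ is proportional to $\pi$ times the likelihood of $w=(w_j)$. Given $\psi$, the posterior of $T$ is $N\{\hat T(\psi),\delta_T^2(\psi)\}$. Under $P_\psi$, the error $T-\hat T(\psi)$ is $N(0,\delta_T^2)$ and independent of $w$.

Subtract the least squares estimate of $E(T)$ from $T$ and from its interval. This puts us in the setting of Section 3.1, with the $N$ contrasts as independent observations. Moreover, by the shape of the normal density and Jensen's inequality,

$$P_\psi(T\in I_T)\le E_\psi\Big\{2\Phi\Big(\frac{|I_T|}{2\delta_T}\Big)-1\Big\}\le2\Phi\Big(\frac{E_\psi|I_T|}{2\delta_T}\Big)-1.\tag{A.3}$$

Put $\chi_j=w_j^2/\lambda_j$ and $S=\max_l|\sum_{j\le l}(\chi_j-1)|$. The inequalities of Doob and Rosenthal give $\|S\|_q\le C_q\sqrt N$. Hence $\mathcal E_0=\{S\le N^{3/4}\}$ is overwhelming. For any monotone sequence $(a_j)$, summation by parts gives

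$$\Big|\sum_ja_j(\chi_j-1)\Big|\le3S\max_j|a_j|.\tag{A.4}$$

The ratio $r(k)=(D+kA)/(\tilde D+k\tilde A)$ is monotone in $k$, and $r(\bar n)\le\bar n\,r(1)$. With $r_j=r(k_j)$, the distribution of the $k_j$ therefore implies

$$\max_jr_j\le CN^{-1}\sum_jr_j.\tag{A.5}$$

Let $\hat\beta(\psi)$ be the generalized least squares estimator, and let the superscript $(1)$ refer to the first block in R6. Define

$$d(\psi,\tilde\psi)=\Big|\log\frac{\tilde D}D\Big|+\Big|\log\frac{\tilde D+\tilde A}{D+A}\Big|.$$

**Lemma 4. [Properties of the BLUP]** Suppose that R5 and R6 hold. Statements (a)–(c) hold uniformly in $\psi$ and in $T\in\{\Delta,\theta_0,\dots,\theta_m\}$.

(a) $\delta_T^2=\sigma_T^2\{1+O(m^{-1})\}$.

(b) On $\{A\ge-D/(4M_0)\}$, the function $\log\sigma_T^2$ has bounded first and second derivatives in $(\log D,\log(D+A))$.

(c) For bounded $d$, we have $|\hat T(\tilde\psi)-\hat T(\psi)|\le\sigma_T(\psi)\,\Xi\,d(\psi,\tilde\psi)$, where $\Xi=\Xi(w,\psi)\ge1$ has bounded moments.

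(d) For each fixed true $\psi$,

$$\sup_{\tilde\psi}\Big\{|\hat\beta^{(1)}(\tilde\psi)-\beta^{(1)}|^2+\frac{\tilde D}{\tilde D+\tilde A}|\hat\beta(\tilde\psi)-\beta|^2\Big\}=O_p(m^{-1}).$$

In the next lemma and in the proof of Theorem 3, the coordinates are $\xi=\log(D/D_0)$ and $\tau=A/D$.

**Lemma 5. [Localization of an arbitrary prior]** Suppose that R5 and R6 hold, and that $\mathrm{UC}(\pi_m)+\mathrm{EL}_{i_m}(\pi_m)\to0$ along a sequence of values of $m$. Let $\Psi=[-\ell',\ell']\times[0,\bar\tau]$, where $0<\ell'<\ell-\log(1+\bar n\rho_2)$ and $0<\bar\tau<\rho_2$. Then, along a subsequence:

(i) the normalized restrictions of $\pi_m$ to $\Psi$ satisfy R3;

(ii) for large $m$, $P^{\pi_m}(\Psi^c\mid y)\le1/m$ on $\mathcal E_0$, uniformly for $\psi$ in any compact subset of $(-\ell',\ell')\times[0,\bar\tau)$.

**Proof of Theorem 3.** The contrasts satisfy R1 and R2 on compact rectangles. By Lemmas 3 and 4, all the targets are regular there.

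Put $t(k)=k/(1+k\tau)$. Let $\bar t$ and $s_t^2$ be the mean and variance of $t(k_1),\dots,t(k_N)$. The information per contrast is $J=(2N)^{-1}\sum_j(1,t(k_j))'(1,t(k_j))$. Therefore

$$J^{-1}\mathbf n=\frac2{s_t^2}(-\bar t,\,1)',\qquad\gamma_\Delta=z\phi(z)(1,0)',\qquad\gamma_{\theta_0}=z\phi(z)(1,t(M_0))'.$$

On $0\le\tau\le\rho_2$, each of $\bar t$, $s_t^2$ and $t(M_0)-\bar t$ lies between two positive constants. Hence $T_-=\Delta$ and $T_+=\theta_0$ satisfy the inequalities in R4 on this strip, with a constant $L$ free of $\xi$ and $m$.

Set $\ell_0=L\rho_2+\log(1+\bar n\rho_2)$. For $\ell>\ell_0$, choose $\xi_0=0$ and

$$\tau_1=\rho_1<\tau_2<\bar\tau<\rho_2,\qquad a+L\tau_2<\ell'<\ell-\log(1+\bar n\rho_2).$$

Then $\mathcal K\subset\mathcal R$.

Consider any sequence of priors and areas along which $\mathrm{UC}+\mathrm{EL}_i\to0$, and pass to the subsequence of Lemma 5. Compute $b$ and $\varrho$ from the restricted priors. The proof of (4.2) uses the full posterior only through the fact that its mass outside $\mathcal B$ is $O(m^{-1})$ on an overwhelming event. So (4.2) holds on $\mathcal C$ for the intervals of the original priors. Thus (A.2) holds with $\eta=\mathrm{UC}$. On $\mathcal K$, (A.3) and (4.2) also give

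$$\gamma_{\theta_i}'b\le C(\mathrm{EL}_i+\varrho^2).$$

From (3.2),

$$\nabla\sigma^2_{\theta_i}=B_i^2\,\nabla\sigma^2_{\theta_0}+\Big\{\frac{(1-B_i)^2}{n_i}+\frac1{M_i}-\frac{B_i^2}{M_0}\Big\}\nabla D.\tag{A.6}$$

Both coefficients are bounded away from zero on $\mathcal R$, because $M_i\le M_0$. So $\gamma_{\theta_i}$ is a combination of $\gamma_\Delta$ and $\gamma_{\theta_0}$ with coefficients between two positive constants. It follows that $\gamma_\Delta'b$ and $\gamma_{\theta_0}'b$ are controlled from both sides. These two vectors are uniformly linearly independent, so

$$|b|\le C(\mathrm{UC}+\mathrm{EL}_i+\varrho^2)\quad\text{on }\mathcal K.$$

Proposition 1(b) gives $\mathrm{UC}+\mathrm{EL}_i\ge cm^{-1/2}$ eventually along the subsequence, with $c$ free of the sequence. If the theorem failed with this $c$ for infinitely many $m$, the offending priors and areas would contradict this conclusion. ∎

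**Proof of Theorem 4.** *(i)* The ratios $\hat D/D$ and $(\hat D+\check A)/(D+A)$ have mean one. Their centered $L^q$ norms are $O(m^{-1/2})$, uniformly in $\psi$. On the overwhelming event that both are within $1/(8M_0)$ of one, we have $\hat A=\check A$. Put

$$t=\sigma_T(\hat D,\hat A)/\delta_T(\psi),\qquad a=\{\hat T(\hat D,\hat A_+)-\hat T(\psi)\}/\delta_T(\psi).$$

We always have $t^2\le C\{\hat D/D+|\check A|/(D+A)\}$. Lemma 4(a,b) and Taylor's formula therefore give $Et=1+O(m^{-1})$ and $E(t-1)^2=O(m^{-1})$. By Lemma 4(c), the expectation of $a^2$ over the overwhelming event is $O(m^{-1})$.

With $t^*=t(1+K_0/m)$, the coverage given $w$ is

$$\Phi(a+zt^*)-\Phi(a-zt^*)\ge1-\alpha+2z\phi(z)(t^*-1)-C\{a^2+(t^*-1)^2\}.$$

For $m\ge K_0^2$, the coverage is thus at least $1-\alpha+\{2z\phi(z)K_0-C\}/m$, with $C$ free of $K_0$. Choose $K_0$ large. The length bound follows from $Et=1+O(m^{-1})$.

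*(ii)* Take $m$ so large that $h\le1/2$. Let $\tilde\psi$ now denote $1-h$ times a posterior draw. In the coordinates $(\log\tilde D,\log(\tilde D+\tilde A))$, its density is proportional to the likelihood raised to the power $1-h$. The log likelihood ratio against the true value is

$$-\frac N2\bar\varphi-\frac12\sum_j(r_j-1)(\chi_j-1),\qquad\bar\varphi=\frac1N\sum_j(r_j-1-\log r_j).$$

Write $d=d(\psi,\tilde\psi)$. For $k\ge1$, the value $r(1)$ lies between $r(0)$ and $r(k)$. Hence $\bar\varphi\ge c\min(d,d^2)$. For $d\le1$ we have $\bar\varphi\le Cd^2$ and $\max_j|r_j-1|\le Cd$. Using (A.5) when $d>1$, we get in all cases

$$\max_j|r_j-1|\le C(\bar\varphi^{1/2}+\bar\varphi).$$

By (A.4), on $\mathcal E_0$ the log likelihood ratio lies between $-N\bar\varphi-CS^2/N$ and $-N\bar\varphi/4+CS^2/N$. The lower bound makes the normalizing integral at least $cN^{-1}e^{-CS^2/N}$. Integrating the upper bound over $\{d>C(N^{-1/2}+S/N)\}$ then gives

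$$E(d\mid y)\le C(N^{-1/2}+S/N)\quad\text{on }\mathcal E_0 .$$

The BLUP is invariant under scaling of $(D,A)$, and $\delta_T^2$ is homogeneous of degree one. Let $\epsilon$ be the Kolmogorov distance between the posterior of $T$ and $N\{\hat T(\psi),\delta_T^2(\psi)/(1-h)\}$. Lemma 4 and the last display give $\|\epsilon\|_q\le C_qm^{-1/2}$, with $C_q$ free of $K_0$. On the overwhelming event $\{\epsilon\le\alpha/4\}$, the credible limits are

$$\hat T(\psi)\pm z\delta_T(1-h)^{-1/2}+O(\delta_T\epsilon).\tag{A.7}$$

The coverage is therefore at least $1-\alpha+(cK_0-C)m^{-1/2}$, uniformly in $\psi$. Again choose $K_0$ large.

It remains to check propriety and to control the length off this event. For an unscaled posterior draw, put $\tilde\tau=\tilde A/\tilde D$ and $Q=\sum_jw_j^2/(1+k_j\tilde\tau)$. Then $Q_0\le Q\le|w|^2$, where $Q_0=\sum_{k_j=0}w_j^2$. Given $\tilde\tau$, the variable $\tilde D$ is inverse gamma with mean at most $Q$. The density of $\tilde\tau$ is proportional to

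$$(1+\tilde\tau)^{-1}\Big\{Q^N\prod_j(1+k_j\tilde\tau)\Big\}^{-(1-h)/2}.$$

This is integrable, because the product is at least $(1+\tilde\tau)^{cN}$. Comparison with the values of the density on $[0,1]$ gives $E^\pi(1+\tilde\tau\mid y)\le C(|w|^2/Q_0)^C$.

We also have $|X\{\hat\beta(\tilde\psi)-\beta\}|^2\le(1+\bar n\tilde\tau)|y-X\beta|^2$. By Chebyshev's inequality,

$$|I_T|^2\le C\,\mathrm{Var}^\pi(T\mid y)\le C\,|y-X\beta|^2\,E^\pi(1+\tilde\tau\mid y).$$

For bounded $A/D$ and large $m$, it follows that $E_\psi|I_T|^2\le Cm\,\delta_T^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes negligibly to the expected length. Now (A.7) completes the proof. ∎

### A.2 Proofs of the proposition and corollary

**Proof of Proposition 1.** Put $t_1=\min(a,\tau_2-\tau_1)/3$. For $0\le t\le t_1$, define

$$\mathcal C_t=\{0\le\tau\le\tau_2-t,\ |\xi-\xi_0|\le a-t+L\tau\},\qquad\mathcal K_t=\mathcal C_t\cap\{\tau\ge\tau_1+t\}.$$

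A point of $\Psi$ within distance $r$ of $\mathcal C_{t+(1+L)r}$ lies in $\mathcal C_t$. The sets $\mathcal K_t$ have the same property. By (4.1) and (A.2),

$$\kappa_{T_\pm}'\nabla u\ge-\eta-C\varrho^2\quad\text{on }\mathcal C.\tag{A.8}$$

*Part (a).* Let

$$\epsilon=\eta+(\sup_{\mathcal K}U-\inf_{\mathcal K}U)+m^{-2/3}.$$

Subtract one constant from both $U$ and $u$, so that $|U|\le\epsilon$ on $\mathcal K$.

*Step 1: control down to the boundary.* For a constant $\omega\ge1$ to be chosen, put $R(t)=\sup_{\mathcal C_t}e^{\omega\tau}\varrho^2$. Suppose that $R(t)\le r^2$.

From a point $\psi=(\xi,\tau)\in\mathcal C_t$, follow the curve $d\xi/d\tau=\kappa_T^\xi/\kappa_T^\tau$ up to height $\tau_2-t$. Its slope is at most $L$, so it stays in $\mathcal C_t$ and ends in $\mathcal K$. Along the curve, $du/d\tau=\kappa_T'\nabla u/\kappa_T^\tau$.

By (A.8), this derivative is at least $-C(\eta+\varrho^2)$ for $T=T_+$. It is at most $C(\eta+\varrho^2)$ for $T=T_-$. The first curve bounds $u(\psi)$ from above, and the second bounds it from below. Along each curve $\varrho^2\le r^2e^{-\omega\tau}$. Integrating and using Lemma 1(iii), we obtain

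$$|u(\psi)|+|U(\psi)|\le C\epsilon+C(\omega^{-1}+m^{-1/15})\,e^{-\omega\tau}r^2\qquad(\psi\in\mathcal C_t),\tag{A.9}$$

with $C$ free of $\omega$.

Now let $\psi\in\mathcal C_{t+(1+L)r}$. Then $\varrho(\psi)\le r$, so the point $\psi^+$ of Lemma 1(i) lies in $\mathcal C_t$. Applying (A.9) at $\psi$ and at $\psi^+$ gives

$$e^{\omega\tau}\varrho(\psi)^2\le Ce^{\omega\tau_2}\epsilon+C(\omega^{-1}+m^{-1/15})\,e^{\omega r}r^2 .$$

This also holds when $\varrho(\psi)=m^{-1/3}$, by the definition of $\epsilon$.

Fix $\omega$ so large that the coefficient of $r^2$ is at most $1/8$ whenever $\omega r\le1$ and $m$ is large. By Lemma 1(iv), $R(0)\to0$. Lemma 2 therefore gives $R(t_1)\le C\epsilon$. Returning to (A.9),

$$\varrho^2\le C\epsilon\quad\text{and}\quad|u|\le C\epsilon\qquad\text{on }\mathcal C_{t_1}.\tag{A.10}$$

*Step 2: the posterior mean of $\tau$ is nearly unbiased on average.* Fix a smooth probability density $\vartheta$ with compact support in $\{|\xi-\xi_0|<a-t_1\}$. For $T=T_\pm$, write

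$$J^{-1}\mathbf n=q_T\kappa_T+Y_T,\qquad q_T=\mathbf n'J^{-1}\mathbf n/\kappa_T^\tau .$$

The field $Y_T$ is bounded and Lipschitz, and its last coordinate is zero. For each $\tau\le\tau_2-t_1$, integration by parts in $\xi$ and (A.10) give

$$\int Y_T'\nabla u\;\vartheta\,d\xi=O(\epsilon).$$

Hence, by (4.1),

$$\int\mathbf n'b\;\vartheta\,d\xi=\int q_T\,\kappa_T'\nabla u\;\vartheta\,d\xi+O(\epsilon).$$

We have $q_{T_+}>0>q_{T_-}$. By (A.8), the choice $T=T_+$ bounds this quantity below by $-C\epsilon$, and the choice $T=T_-$ bounds it above by $C\epsilon$. Let $\hat\tau=E^\pi(\tilde\tau\mid y)\ge0$. We have shown that

$$\mu(\tau):=\int E_{\xi,\tau}(\hat\tau)\,\vartheta(\xi)\,d\xi=\tau+O(\epsilon).\tag{A.11}$$

*Step 3: a nonnegative estimator cannot be so nearly unbiased.* This step is a change-of-measure argument in the spirit of Brown and Low (1996). Put $s=m^{-1/2}$. On the event $\sum_iH_i\le Cm$,

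$$|\log p_{\xi,0}-2\log p_{\xi,s}+\log p_{\xi,2s}|\le s^2\sum_iH_i\le C .$$

On this event, therefore, $p_{\xi,s}\le C(p_{\xi,0}\,p_{\xi,2s})^{1/2}$. Since $\hat\tau$ is bounded and nonnegative, the Cauchy–Schwarz inequality gives

$$\mu(s)\le C\{\mu(0)\mu(2s)\}^{1/2}+O(m^{-1}).$$

By (A.11), $s\le C\epsilon+C\{\epsilon(s+\epsilon)\}^{1/2}$, and so $\epsilon\ge cs$. Since $m^{-2/3}=o(s)$, part (a) follows.

*Part (b).* We may assume that $\bar b\le m^{-1/2}$. By (4.1), $|\nabla u|\le C(\bar b+\varrho^2)$ on $\mathcal K$.

Now put $R(t)=\sup_{\mathcal K_t}\varrho^2$, and suppose that $R(t)\le r^2$. For $\psi\in\mathcal K_{t+(1+L)r}$, the segment from $\psi$ to $\psi^+$ lies in $\mathcal K_t$. Lemma 1(i,iii) gives

$$\varrho(\psi)^2\le m^{-2/3}+Cr(\bar b+r^2)+Cm^{-1/15}r^2\le2m^{-2/3}+r^2/8$$

for small $r$ and large $m$. By Lemmas 1(iv) and 2, $\varrho^2\le16m^{-2/3}$ on $\mathcal K_{t_1}$. The oscillation of $U$ on that convex set is thus at most $C(\bar b+m^{-2/3})$. The pair $(\mathcal C_{t_1},\mathcal K_{t_1})$ also satisfies R4, and part (a) applied to it proves (b). ∎

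**Proof of Corollary 1.** The covariance matrices $V_i=\sum_{j=0}^k\sigma_j^2G_{ij}$ have eigenvalues between two positive constants. This gives R1. It also shows that the divergence for area $i$ is at least

$$c\{|X_i(\tilde\beta-\beta)|^2+\mathrm{tr}(\tilde V_i-V_i)^2\},$$

which gives R2. The targets are regular near the chosen point by Lemma 3.

The information matrix is block diagonal in $\beta$ and the variances. Let $q_0,\dots,q_k$ be the variance coordinates of $J^{-1}\mathbf n$. Then $q_k\ge c$ and $\sum_jJ_{0j}q_j=0$, where

$$J_{0j}=(2m)^{-1}\sum_i\mathrm{tr}(V_i^{-2}G_{ij})\in[c,C].$$

Hence $q_j\le-c$ for some $j<k$, and $\kappa^\tau_{T_j}=z\phi(z)q_j/\sigma_j^2\le-c$. Also, $\kappa^\tau_{T_k}$ is a positive multiple of $q_k+q_0/M$, which is at least $c$ for large $M$. By uniform Lipschitz continuity, these signs persist on a fixed neighborhood, and that neighborhood contains a suitable cone. ∎

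## B Appendix

### B.1 Proof of lemmas

**Proof of Lemma 1.** For (i), take $\psi^+=\psi_k$ for a farthest active cell. Then $U(\psi_k)\ge\Lambda_k\ge U(\psi)+\frac12K(\psi,\psi_k)$, and R2 applies.

For (ii) and (iii), let

$$W=\sup_{\tilde\psi}\Big|m^{-1}\sum_i\{\nabla l_i(\tilde\psi)-E_\psi\nabla l_i(\tilde\psi)\}\Big|.$$

Apply Rosenthal's inequality to this random field and to its derivative, and then Morrey's inequality. This gives $\|W\|_q\le C_qm^{-1/2}$ for every $q$. So $\mathcal E=\{W\le m^{-2/5},\ \sum_iH_i\le Cm\}$ is overwhelming.

Write $d_k=|\psi_k-\psi|$ and $\varrho=\varrho(\psi)$. On $\mathcal E$, the contribution of cell $k$ to $p^\pi/p_\psi$ is

$$\exp\big[m\{\Lambda_k-K(\psi,\psi_k)+O(m^{-2/5}d_k+m^{-1})\}\big].$$

Note that $m^{-2/5}\le m^{-1/15}\varrho$. We distinguish three kinds of cell.

- A maximizing cell has $d_k\le\varrho$ and contributes at least $\exp\{m(U-Cm^{-1/15}\varrho^2)\}$.
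- Any cell with $d_k\le\varrho$ lies in $\mathcal B$ and contributes at most $\exp\{m(U+Cm^{-1/15}\varrho^2)\}$.
- A cell with $d_k>\varrho$ is inactive, so it contributes at most $\exp\{m(U-c\varrho^2)\}$.

There are polynomially many cells, and $m\varrho^2\ge m^{1/3}$. This proves the posterior bound in (ii). It also shows that $m^{-1}\log(p^\pi/p_\psi)=U+O(m^{-1/15}\varrho^2)$ on $\mathcal E$.

Some cell has mass at least $m^{-C}$, so $-C\le U\le0$. A maximizing cell therefore has mass at least $e^{mU}\ge e^{-Cm}$, which completes (ii). Since $|\log(p^\pi/p_\psi)|\le C\sum_iH_i$ always holds, taking expectations proves (iii).

Under R3, a finite cover of $\Psi$ by balls of radius $r$ gives $\inf_\Psi U\ge-Cr^2-o(1)$ for every $r>0$. Hence $U\to0$ uniformly, and (iv) follows from (i). ∎

**Proof of Lemma 2.** Put $r_j=2^{-j}r_0$ and $t^{(j)}=\omega_0\sum_{i<j}r_i\le t_1$. If $R(t^{(j)})\le r_j^2$ and $r_j^2\ge8\epsilon$, then $R(t^{(j+1)})\le r_j^2/4=r_{j+1}^2$. Continue until the first $j$ with $r_j^2<8\epsilon$, and use monotonicity. ∎

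**Proof of Lemma 3.** Put $a=\{\mu(\tilde\psi)-\mu(\psi)\}/\delta(\psi)$ and $t=\delta(\tilde\psi)/\delta(\psi)$. Then

$$G(v,\tilde\psi)=\Phi\big[\{\Phi^{-1}(v)-a\}/t\big]-v .$$

For $v\in[\alpha/4,1-\alpha/4]$ and $t$ near one, this expression has bounded derivatives of orders one and two in $(v,a,t)$. It vanishes at $(a,t)=(0,1)$. In the difference of its values at $\alpha/2$ and $1-\alpha/2$, the terms linear in $a$ cancel. What remains is $2z\phi(z)(t-1)+O\{a^2+(t-1)^2\}$. Thus (3.1) holds, with $C(1+\Xi^2)$ in place of $\Xi$. ∎

**Proof of Lemma 4.** Let $V$ be the covariance matrix of the sample. Let $\bar x_i$ and $\bar X_i$ be the covariate means of the sampled and non-sampled units of area $i$.

*(a)* We have $\delta_T^2-\sigma_T^2=a_T'(X'V^{-1}X)^{-1}a_T$. Here $a_{\theta_0}=\bar X_0$, the vector $a_\Delta$ is a within-area difference of covariates, and

$$a_{\theta_i}=(\bar X_i-\bar x_i)+B_i\bar x_i\qquad(i\ge1).$$

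By R6, $(X'V^{-1}X)^{-1}\preceq C(D+A)m^{-1}I$. Within-area differences involve only the first block. By the Gauss–Markov theorem, the covariance of $\hat\beta^{(1)}$ is at most that of the within-area estimator, which is $\preceq CDm^{-1}I$. Finally,

$$B_i^2(D+A)\le D\le C\sigma_T^2\quad(i\ge1),\qquad D+A\le C\sigma^2_{\theta_0}.$$

These bounds prove (a).

*(b)* Put $s=D/(D+A)$, which ranges over a bounded interval. Then

$$\sigma_{\theta_0}^2=(D+A)\{1-(1-M_0^{-1})s\},\qquad\sigma_{\theta_i}^2=D\Big\{\frac{1-s}{s+n_i(1-s)}+\frac1{M_i}\Big\}.$$

The expressions in braces are smooth and positive on the closure of that interval. The derivatives of $s$ in the two logarithmic coordinates are $\pm s$. This proves (b), the case of $\Delta$ being immediate.

*(c)* Let $\hat e=y-X\hat\beta(\psi)$. Then $X'V^{-1}\hat e=0$ and $\hat e'V^{-1}\hat e=\sum_j\chi_j$, and

$$\hat\beta(\tilde\psi)-\hat\beta(\psi)=(X'\tilde V^{-1}X)^{-1}X'(\tilde V^{-1}-V^{-1})\hat e .$$

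The matrices $V$ and $\tilde V$ commute, and the ratios of their eigenvalues are $e^{O(d)}$. By (a) and the Cauchy–Schwarz inequality,

$$|a_T(\tilde\psi)'\{\hat\beta(\tilde\psi)-\hat\beta(\psi)\}|\le C\sigma_T\,d\,\Big(m^{-1}\sum_j\chi_j\Big)^{1/2}.$$

This is the whole difference of BLUPs for $\Delta$ and $\theta_0$. For $\theta_i$ with $i\ge1$, there is the further term $(B_i-\tilde B_i)\{\bar y_i-\bar x_i'\hat\beta(\psi)\}$. Here $|B_i-\tilde B_i|\le CB_id$. Also, $B_i\{\bar y_i-\bar x_i'\hat\beta(\psi)\}$ is centered normal with variance at most $D$. This proves (c).

*(d)* Put $s=\tilde D/(\tilde D+\tilde A)$ and $\varepsilon=\hat\beta(\tilde\psi)-\beta$. The matrix $\tilde D\tilde V^{-1}$ is the identity on within-area contrasts. On the constant vector of area $i$, its eigenvalue lies in $[s/\bar n,s]$ and depends on $i$ only through $n_i$. Multiply the normal equations by $\varepsilon'$, and group the areas by $n_i$. By R6,

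$$cm(|\varepsilon^{(1)}|^2+s|\varepsilon|^2)\le O_p(\sqrt m)\,(|\varepsilon^{(1)}|+s|\varepsilon|),$$

where the random factor is free of $\tilde\psi$. Since $s\le1$, this proves (d). ∎

**Proof of Lemma 5.** In this proof $\psi=(D,A)'$ is written in linear coordinates. Pass to a subsequence along which $n_{i_m}$ and $M_{i_m}$ are constant and the empirical distribution of the $k_j$ converges to some $\nu$. The measure $\nu$ is carried by $\{0\}\cup[1,\bar n]$ and charges both parts.

*Step 1: a convex function.* Define

$$\zeta_m(\tilde\psi)=\frac1N\sum_j\frac{(1,k_j)'}{\tilde\lambda_j},\qquad\Gamma_m(\psi)=\frac2N\log\int e^{-N\psi'\zeta_m(\tilde\psi)/2}\,\bar\pi_m(d\tilde\psi),$$

where $\bar\pi_m(d\tilde\psi)=\prod_j\tilde\lambda_j^{-1/2}\,\pi_m(d\tilde\psi)$.

The posterior normalizing integral is nonincreasing in each $w_j^2$ and finite for almost all $w$. Hence $\Gamma_m$ is finite on the open cone $\Omega=\{D>0,\ D+\bar nA>0\}$. It is convex, and it is nonincreasing in each of the coordinates $(D,\ D+\bar nA)$. By (A.4) and (A.5), on $\mathcal E_0$,

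$$\sum_jw_j^2/\tilde\lambda_j=\{1+O(N^{-1/4})\}\,N\psi'\zeta_m(\tilde\psi)\qquad\text{for all }\tilde\psi.\tag{B.1}$$

*Step 2: compactness.* Fix $D_*>0$ and take $\psi_*=(D_*,0)'$ as the true value. Constants in this step may depend on $D_*$.

Since $\mathrm{UC}\to0$, (A.3) shows that $|I_\Delta|\ge c$ with probability at least $c$. By Lemma 4(a,d), the normal components of the posterior of $\Delta$ have variances at most $C\tilde D$, and their means differ by $o_p(1)$. Hence there are $c_1>0$ and, for each large $m$, a data point in $\mathcal E_0$ at which $P^{\pi_m}(\tilde D\ge c_1\mid y)\ge\alpha/4$. By (B.1), for every $\psi\in\Omega$,

$$e^{N\Gamma_m(2\psi_*)/2}\le\frac4\alpha\,\bar\pi_m(\tilde D\ge c_1)\le\frac4\alpha\,e^{N\{\Gamma_m(\psi)+C|\psi|\}/2}.$$

Given a compact subset of $\Omega$, choose $D_*$ so small that monotonicity gives $\Gamma_m\le\Gamma_m(2\psi_*)$ on it. The oscillation of $\Gamma_m$ on that set is then bounded.

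Multiply each prior by a constant, which does not change the posterior, and pass to a further subsequence. We may then assume that $\Gamma_m\to\Gamma$ locally uniformly on $\Omega$, where $\Gamma$ is finite and convex.

*Step 3: concentration.* Let the true values $\psi_m$ converge to a parameter value $\psi$. By (B.1), for any vector $v$ and small $t>0$, on $\mathcal E_0$,

$$E^{\pi_m}\{e^{-Ntv'\zeta_m(\tilde\psi)/2}\mid y\}\le e^{N\{\Gamma(\psi+tv)-\Gamma(\psi)+o(1)\}/2}.$$

Let $\partial_v\Gamma$ denote the one-sided directional derivative. By Markov's inequality, for every $\epsilon>0$,

$$P^{\pi_m}\{-v'\zeta_m(\tilde\psi)>\partial_v\Gamma(\psi)+\epsilon\mid y\}\ \text{ is exponentially small on }\mathcal E_0.\tag{B.2}$$

In particular, $\zeta_m(\tilde\psi)$ concentrates at $-\nabla\Gamma(\psi)$ whenever that gradient exists.

Extend the parameter space by closing it in the coordinates $(1/\tilde D,\ 1/(\tilde D+\tilde A))$. The first coordinate of $\zeta_m$ is at least $c/\tilde D$. On each compact set $\{\tilde D\ge c\}$, the map $\zeta_m$ converges uniformly to the continuous map

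$$\zeta(\tilde\psi)=\int\frac{(1,k)'}{\tilde D+k\tilde A}\,\nu(dk).$$

This map is injective. At finite points it is the gradient of the strictly concave function $\int\log(\tilde D+k\tilde A)\,\nu(dk)$, and its second coordinate is positive. At the added points it equals $(\nu\{0\}/\tilde D,\ 0)'$.

Thus, at each parameter value $\psi$ where $\Gamma$ is differentiable, the posterior concentrates at a single point $\psi^*=(D^*,A^*)'$, possibly infinite. It satisfies $\zeta(\psi^*)=-\nabla\Gamma(\psi)$.

*Step 4: identification of the limit.* By Lemma 4(a,d), if $D^*$ is finite then $|I_\Delta|\to2z(2D^*)^{1/2}$ in probability. If $\psi^*$ is finite, then $|I_{\theta_0}|\to2z\sigma_{\theta_0}(\psi^*)$ in probability. Since $\mathrm{UC}\to0$, (A.3) forces

$$D^*\ge D,\qquad D^*+M_0A^*\ge D+M_0A.\tag{B.3}$$

These inequalities are trivially true when their left sides are infinite. Hence $D^*+kA^*\ge D+kA$ for $\nu$-almost every $k$.

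Consider the locally Lipschitz function

$$\bar U(\psi)=\Gamma(\psi)+\int\log(D+kA)\,\nu(dk).$$

Its gradient is $\zeta(\psi)-\zeta(\psi^*)$ almost everywhere on the parameter space. So $\bar U$ is nondecreasing there in each of the coordinates $(D,\ D+\bar nA)$.

Now let $\psi\in\mathcal R$ be a point of differentiability. Apart from vanishing mass, the posterior of $\theta_i$ is a mixture of normal laws whose variances tend to $\sigma_{\theta_i}^2(\psi^*)$. An interval with posterior probability $1-\alpha$ therefore has limiting length at least $2z\sigma_{\theta_i}(\psi^*)$. Since $\mathrm{EL}_i\to0$, we get $\sigma_{\theta_i}(\psi^*)\le\sigma_{\theta_i}(\psi)$.

An infinite $\psi^*$ is impossible, since then $\sigma^2_{\theta_i}(\psi^*)=D^*(n_i^{-1}+M_i^{-1})>\sigma^2_{\theta_i}(\psi)$. By (A.6), $\sigma^2_{\theta_i}$ is strictly increasing in each of $(D,\ D+M_0A)$ where $A>0$. So (B.3) gives $\psi^*=\psi$. It follows that $\bar U$ is constant on $\mathcal R$.

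Let

$$\mathcal S=\{|\log(D/D_0)|\le\ell-\log(1+\bar n\rho_2),\ \ 0\le A/D\le\rho_2\}.$$

In the coordinatewise order on $(D,\ D+\bar nA)$, each point of $\mathcal S$ lies between two points of $\mathcal R$. These are the points with variance ratio $\rho_2$ and first coordinates $D/(1+\bar n\rho_2)$ and $D$. Hence $\bar U$ is constant on $\mathcal S$.

*Step 5: conclusion.* At interior points of $\mathcal S$, we now have $\nabla\Gamma=-\zeta$. So the posterior concentrates at the true value, exponentially fast.

Consider a point of $\mathcal S$ with $A=0$ that is not a corner. Apply (B.2) with $v=\pm(1,0)'$ and $v=(0,1)'$. The first coordinate of $\zeta(\tilde\psi)$ concentrates at $1/D$. The second is at least $\bar k/D-o(1)$, where $\bar k=\int k\,d\nu$. By Chebyshev's association inequality, the second coordinate of $\zeta$ never exceeds $\bar k$ times the first. So the posterior concentrates at the true value here too. Since (B.2) holds along every convergent sequence $\psi_m$, assertion (ii) follows.

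For (i), let $K$ be the divergence per contrast. Then

$$\int e^{-NK(\psi,\tilde\psi)}\,\pi_m(d\tilde\psi)=\exp\Big[\frac N2\Big\{\Gamma_m(\psi)+\frac1N\sum_j\log\lambda_j+1\Big\}\Big].$$

Since $\bar U$ is constant on $\Psi$, a further rescaling of the priors makes this integral $e^{o(m)}$, uniformly on $\Psi$.

The normalized integrand is the posterior for the data $\chi_j\equiv1$, which belong to $\mathcal E_0$. It therefore concentrates at $\psi$. Since $K\ge0$, every nonempty open subset of $\Psi$ has prior mass at least $e^{-o(m)}$.

Conversely, $K\le C|\tilde\psi-\psi|^2$ on $\Psi$, so a ball of radius $r$ in $\Psi$ has mass at most $e^{Cmr^2+o(m)}$. A finite cover, with $r$ arbitrarily small, gives $\pi_m(\Psi)=e^{o(m)}$. This proves (i). ∎
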